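\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ki}{\mathcal{K}_{\inf}}
\newcommand{\up}[1]{^{\uparrow #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lucb}{{\normalfont\texttt{Lift-UCB}}}
\newcommand{\gc}{{\normalfont\texttt{GC}}}

\title{Sharp Regret for Stochastic Bandits under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic $K$-armed bandits over $T$ rounds in which an attacker sees each pull and may then change its reward, by at most $C$ in total. Wang et al.\ (2024) obtained regret $O(\sum_k \log T/\Delta_k+KC)$ when $C$ is known, where the $\Delta_k$ are the reward gaps, and $\tilde O(\sqrt{KT}+KC^2)$ when it is not. We sharpen both results.
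For known $C$, we determine the optimal instance-dependent cost of robustness, including its leading constant, for every budget $C=o(T)$. We also prove the minimax bound $KC+\sqrt{KT/2}+K$ and show that the coefficient $1$ of $KC$ is exact.
For unknown $C$, we achieve $O(\sqrt{KT}+KC+\Gamma KC^2)$ with no logarithmic factor and no knowledge of $T$. Here $\Gamma\le1$ is a weighted sum of gaps, of order $1/K$ for evenly spaced means. Finally, for every $\beta>0$ we find the smallest constant $\Lambda_\beta$ for which regret $(\Lambda_\beta+o(1))\log T+O(e^{\beta C})$ is achievable. This extends the Lai--Robbins theorem to attacks of unknown size.
\end{abstract}

\section{Introduction}

An adversary who tampers with bandit feedback may move before the learner or after it. The first order of play gives the corruption model \cite{lykouris}, and the second gives the attack model \cite{jun}. Randomization protects a learner against corruption, but it hides nothing from an attacker who has already seen the action. Wang, Zuo, Liu, Lui and Hajiesmaili \cite{wang} found the right powers of the horizon and the budget for multi-armed bandits (\texttt{MAB}) under attack. Their bounds leave open the logarithmic factors, the leading constants, and the cost of robustness on an individual instance. This paper addresses all three.

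\medskip\noindent\textbf{Stochastic \texttt{MAB} with adversarial attacks}\quad
There are $K$ arms with rewards in $[0,1]$, means $\mu_1\ge\dots\ge\mu_K$ and gaps $\Delta_k=\mu_1-\mu_k$. After each of $T$ pulls, the attacker may replace the reward before the learner sees it. The absolute changes add up to at most $C$. Regret is measured on the unaltered rewards. Formal definitions are in \S\ref{sec:model}.

\medskip\noindent\textbf{Contributions}\quad
We analyze two index algorithms. The first, \lucb, rounds the largest observations of an arm up to $1$ and then computes a Kullback--Leibler confidence bound. The second, greedy with credit (\gc), adds a common amount to the total reward of each arm and plays the best average. Table~\ref{tab:overview} collects the results.

\smallskip\noindent\textit{Known attack budget case.}
In \S\ref{sec:model} we define two explicit quantities $V_T^0(C)\le V_T(C)$. Every consistent algorithm that is prepared for budget $C$ pays $(1-o(1))V_T^0(C)$ even if no attack occurs. \lucb{} attains this value, and its regret under the worst attack is $(1+o(1))V_T(C)$ (\S\ref{sec:known-dep}). No consistent algorithm that attains the first value can improve the second. As $C$ grows from $o(\log T)$ to $\omega(\log T)$, $V_T(C)$ moves from the classical Lai--Robbins regret to $KC$. In \S\ref{sec:known-ind} we show that \gc{} has regret at most $KC+\sqrt{KT/2}+K$.

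\smallskip\noindent\textit{Unknown attack budget case.}
The main additive bound of \cite[\S5.1]{wang} states that, for a known horizon and with probability $1-\delta$, the regret is
\[
O\big(\sqrt{KT\log(K\log T/\delta)}+\sqrt T\log T+KC\log T+KC^2\big).
\]
With $L=\log(6/\delta)$ and no knowledge of $T$, \gc{} achieves $\frac72\sqrt{KTL}+K+C+KC^2/(3L)$ (\S\ref{sec:unknown-add}). In expectation, the quadratic term can be replaced by $KC+\Gamma KC^2$, where $\Gamma=\sum_{j<K}(\mu_j-\mu_{j+1})/j^2$. In \S\ref{sec:unknown-mult} we obtain multiplicative bounds with the optimal dependence on $K$. In \S\ref{sec:unknown-log} we determine, instance by instance, the exact trade-off between logarithmic regret and sensitivity to an unknown attack.

\smallskip\noindent\textit{Lower bounds.}
The matching bounds are in \S\ref{sec:lower}. Earlier proofs use an attacker who hides a good arm. To reach the exact constants, we combine this attack with a change of measure, and with a second attack that makes bad arms look slightly better.

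\begin{table}[t]
\centering
\caption{Pseudo-regret bounds. The two gap-dependent rows of this paper assume a unique best arm with mean below $1$. The last column points to the sense in which each bound is tight.}
\label{tab:overview}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Setting & Earlier work & This paper & Tightness\\
\midrule
Known $C$, gap-dependent & $O(\sum_k\log T/\Delta_k+KC)$ \cite{wang} & $(1+o(1))V_T(C)$ & Theorem~\ref{thm:lb-known}\\
Known $C$, gap-independent & $O(\sqrt{KT\log K}+KC+K)$ \cite{xu} & $KC+\sqrt{KT/2}+K$ & Theorem~\ref{thm:lb-minimax}\\
Unknown $C$, additive & $\tilde O(\sqrt{KT}+KC^2)$ \cite{wang} & $O(\sqrt{KT}+KC+\Gamma KC^2)$ & Remark~\ref{rem:gamma}\\
Unknown $C$, multiplicative ($C\ge1$) & $\tilde O(KC\sqrt T)$, $\tilde O(\sqrt{KC}\,T^{2/3})$ \cite{wang} & $O(C\sqrt{KT})$, $O(K^{1/3}\sqrt C\,T^{2/3})$ & \S\ref{sec:unknown-mult}\\
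Unknown $C$, gap-dependent & --- & $(\Lambda_\beta+o(1))\log T+3e^{\beta C}$ & Theorem~\ref{thm:lb-unknown}\\
\bottomrule
\end{tabular}}
\end{table}

\medskip\noindent\textbf{Extended literature review}\quad
\textit{Robustness against corruption.}
An unknown amount of corruption can be handled at an additive linear cost \cite{gupta}. Jin and Zhou \cite{jin} recently combined such a cost with the exact Lai--Robbins constant for Gaussian rewards. Their adversary does not see the current action, and Theorem~\ref{thm:lb-unknown} rules out the analogous guarantee in our model. Agrawal et al.\ \cite{crimed} obtained asymptotic optimality when each sample is contaminated at random, a model without a total budget.

\smallskip\noindent\textit{Robustness against attacks.}
The closest work is \cite{wang}. For known $C$, the best gap-independent bound we know of is the Thompson sampling bound of Xu et al.\ \cite{xu}, which we quote from \cite[Table 1]{jin}. Bounds that are optimal up to logarithmic factors are available for linear and adversarial bandits \cite{he,liu,yang,di}. The $\Omega(KC)$ lower bound and the conflict between clean regret and tolerance to unknown attacks are due, up to constants, to Bogunovic et al.\ \cite{bogunovic} and He et al.\ \cite{he}. He et al.\ also propose running a known-budget algorithm with a guessed budget. For a known horizon, applying this device to the algorithms of \cite{wang} already gives the rates of \S\ref{sec:unknown-mult} up to logarithmic factors. Our gain in that subsection is the removal of these factors and of the need to know $T$.

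\smallskip\noindent\textit{Origins of the techniques.}
The change of measure is that of \cite{lai,burnetas}. The index of \lucb{} builds on \cite{honda,cappe}, and we calibrate it with the mixture argument of \cite{cover,ajk}. Combinations of relative entropy and transport cost appear in adversarial hypothesis testing \cite{barni} and in \cite{dupuis}. A bonus proportional to the inverse pull count was used against corruption in \cite{lykouris,wang}, and against noise by Simchi-Levi et al.\ \cite{simchi}. See also \cite{zhou} on regularized greedy rules. For \gc{} we therefore claim the analysis, not the form of the index.

\section{Model: \texttt{MAB} with Adversarial Attacks}\label{sec:model}

An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ distributions on $[0,1]$. We write $\mu(P)$ for the mean of $P$ and $\mu_k=\mu(\nu_k)$. For the analysis only, arms are numbered in order of decreasing mean. An instance is \emph{regular} if its best arm is unique and has mean below $1$.

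The raw rewards $X_{k,t}\sim\nu_k$ are independent. In round $t$ the learner pulls $I_t$. The attacker sees the past, $I_t$ and $X_{I_t,t}$, and chooses, possibly at random, the observation $\tilde X_t$. We take $\tilde X_t\in[0,1]$, since clipping can only reduce the attack. Let $N_k$ be the number of pulls of arm $k$ in $T$ rounds, and let
\[
C_k=\sum_{t\le T:\,I_t=k}|\tilde X_t-X_{k,t}|.
\]
An attack has \emph{budget} $C$ if $\sum_kC_k\le C$ almost surely. A run without attack is \emph{clean}.

\medskip\noindent\textbf{Regret objective}\quad
The realized regret and the worst-case pseudo-regret of an algorithm are
\[
R_T=\max_k\sum_{t\le T}(X_{k,t}-X_{I_t,t}),\qquad
\bar R_T(\nu,C)=\sup_{\text{attacks with budget }C}\E\sum_k\Delta_kN_k .
\]
The second argument of $\bar R_T$ refers to the attacker only. Thus $\bar R_T(\nu,0)$ is the clean regret, whatever input the algorithm was given.

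\medskip\noindent\textbf{Information under attack}\quad
For $m\in(0,1)$ let $\Ki(P,m)=\inf\{\KL(P\|Q):Q\text{ on }[0,1],\ \mu(Q)>m\}$. We use the duality formula of Honda and Takemura \cite{honda} (see also \cite{switch}): for every $P$ on $[0,1]$ and $m\in(0,1)$,
\begin{equation}\label{eq:dual}
\Ki(P,m)=\max_{0\le\lambda\le1}\E_P\,\varphi_{\lambda,m}(X),\qquad
\varphi_{\lambda,m}(x)=\log\Big(1-\lambda+\lambda\frac{1-x}{1-m}\Big).
\end{equation}

The \emph{lift} $P\up r$ moves the upper tail of $P$ to $1$ until the mean has risen by $r\ge0$. Formally, $P\up r$ is the point mass at $1$ if $r\ge1-\mu(P)$. Otherwise, let $q$ be the quantile function of $P$ and choose $u\in(0,1]$ with $\int_u^1(1-q(v))\,dv=r$. For $U$ uniform on $[0,1]$, $P\up r$ is the law of the variable that equals $q(U)$ if $U\le u$ and $1$ if $U>u$. This couples $P$ and $P\up r$ with expected displacement at most $r$. It also shows that $(P\up r)\up s=P\up{(r+s)}$.

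For a regular instance and $k\ge2$, define
\[
\kappa_k(r)=\Ki(\nu_k\up r,\mu_1).
\]
This is the evidence per pull that arm $k$ is suboptimal, once we allow for an attack of size $r$ per pull. For a Bernoulli arm and $r\le\Delta_k$, it is the binary divergence $\mathrm{kl}(\mu_k+r,\mu_1)$.

For $T\ge2$ and $c\ge0$, let $n_k(c)$ be the unique $n>0$ with
\begin{equation}\label{eq:nk}
n\,\kappa_k(c/n)=\log T .
\end{equation}
Existence and basic properties are proved in Appendix~\ref{app:lift}. The known-budget results are stated in terms of
\[
V_T^0(C)=\sum_{k\ge2}\Delta_kn_k(C),\qquad
V_T(C)=\max\Big\{\sum_{k\ge2}\Delta_kn_k(C+c_k):\ c_k\ge0,\ \sum_{k\ge2}c_k\le C\Big\}.
\]
In $V_T(C)$, each arm is charged $C$ for an attack the learner must rule out, and $c_k$ for the attack that takes place. The unknown-budget results use, for $\beta>0$,
\[
D_k^\beta=\min_{r\ge0}\{\kappa_k(r)+\beta r\}>0,\qquad
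\Lambda_\beta=\sum_{k\ge2}\frac{\Delta_k}{D_k^\beta}.
\]
We write $\Lambda_\infty=\sum_{k\ge2}\Delta_k/\kappa_k(0)$ for the classical optimal coefficient of $\log T$ \cite{lai,burnetas}.

\section{Lower Bounds}\label{sec:lower}

We first give two finite-time bounds that apply to all algorithms, and then two asymptotic bounds that hold on every regular instance. The proofs are in Appendix~\ref{app:lower}.

\subsection{Two General Lower Bounds}

\begin{theorem}\label{thm:lb-minimax}
Every algorithm, even one that knows $C$ and $T$, satisfies
\[
\sup_\nu\bar R_T(\nu,C)\ge KC\big(1-6\sqrt{KC/T}\big).
\]
\end{theorem}

The next bound is a quantitative version of the argument in \cite{bogunovic,he}.

\begin{theorem}\label{thm:lb-threshold}
Suppose that $\bar R_T(\nu,0)\le B$ for all $\nu$. Let $C>0$, $1\le j<K$ and $0<u<v\le1$. There is an instance with $j$ arms of mean $v$, one arm of mean $u$ and all other arms of mean $0$, on which
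\[
\bar R_T(\nu,C)\ge(v-u)\Big(T-\frac Cv\Big)_+\Big(1-\frac{vjB}{u(K-1)C}\Big)_+ .
\]
In particular, if $C=xB/(K-1)$ with $x>1$, then $\sup_\nu\bar R_T(\nu,C)\ge(1-x^{-1/2})^2(T-C)$.
\end{theorem}

\subsection{Two Instance-Dependent Lower Bounds}

Fix a sequence of budgets $C_T=o(T)$, and let the algorithm know $T$ and $C_T$. We call it \emph{consistent} if $\bar R_T(\nu,C_T)=O(T^a+C_T)$ for every regular $\nu$ and every $a>0$. We call it \emph{efficient} if, in addition, $\bar R_T(\nu,0)\le(1+o(1))V_T^0(C_T)$ for every regular $\nu$. Implicit constants here may depend on $\nu$ and $a$.

\begin{theorem}[Known budget]\label{thm:lb-known}
For every consistent algorithm and every regular $\nu$,
\[
\bar R_T(\nu,0)\ge(1-o(1))\,V_T^0(C_T).
\]
Moreover, $\bar R_T(\nu,C_T)\ge(1-o(1))\,V_T(C_T)$ under any one of the following conditions:
\begin{enumerate}
\item[(a)] the algorithm is efficient;
\item[(b)] $C_T/\log T$ tends to $0$ or to $\infty$;
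\item[(c)] all suboptimal arms have the same distribution, as when $K=2$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:nk}, $V_T^0(C)\ge\Lambda_\infty\log T+(K-1)C$. So on every regular instance the learner pays at least the sum of the statistical cost and the cost of suspecting an attack, even in a clean run.

\begin{theorem}[Unknown budget]\label{thm:lb-unknown}
Let $\beta>0$ and consider an algorithm that is not given $C$. Suppose that for every regular $\nu$ and $a>0$ there is an $M$ with $\bar R_T(\nu,C)\le MT^ae^{\beta C}$ for all $T$ and $C$. Then, on every regular instance,
\[
\liminf_{T\to\infty}\frac{\bar R_T(\nu,0)}{\log T}\ge\Lambda_\beta .
\]
\end{theorem}

\section{Algorithms with Known Attack Budget}\label{sec:known}

The proofs for this section are in Appendix~\ref{app:known}.

\subsection{\lucb: An Algorithm with an Exact Gap-Dependent Bound}\label{sec:known-dep}

An optimistic learner should ask which raw data, among all those compatible with the budget, give the least evidence against an arm. Lemma~\ref{lem:lift} shows that the answer is always the lift of the observed data. Algorithm~\ref{alg:lift} uses this fact. Its input is a penalty $p(c)$, charged for explaining the data by an attack of size $c$. For a known budget we use
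\[
p_C(c)=0\ \text{ for }c\le C,\qquad p_C(c)=\infty\ \text{ for }c>C.
\]
The infimum in the algorithm is then attained at $c=C$.

\begin{algorithm}[t]
\caption{\lucb: Upper Confidence Bounds on Lifted Observations}\label{alg:lift}
\begin{algorithmic}[1]
\Require penalty $p:[0,\infty)\to[0,\infty]$ with $p(0)=0$
\State Pull each arm once
\For{$t=K+1,K+2,\dots$}
\State $f_t\gets\log t+2\log\log(et)$
\For{each arm $k$, with $n$ observations so far and their empirical law $\tilde P_k$}
\State $G_k(t,m)\gets\inf_{c\ge0}\big\{n\,\Ki(\tilde P_k\up{c/n},m)+p(c)\big\}$
\State $U_k(t)\gets\sup\{m\in(0,1):G_k(t,m)\le f_t+\log(n+1)\}$
\EndFor
\State Pull an arm with the largest $U_k(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known-dep}
For every regular $\nu$ and $\eps>0$ there is a constant $M=M(\nu,\eps)$ such that, for all $T\ge2$ and $C\ge0$, \lucb{} with penalty $p_C$ satisfies
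\[
\bar R_T(\nu,0)\le(1+\eps)V_T^0(C)+M,\qquad
\bar R_T(\nu,C)\le(1+\eps)V_T(C)+M .
\]
It also satisfies the explicit bound $\bar R_T(\nu,C)\le2KC+\sum_{k\ge2}(4\log T+1)/\Delta_k+K+2$.
\end{theorem}

Hence \lucb{} is consistent and efficient for every sequence $C_T=o(T)$. By Theorem~\ref{thm:lb-known}, its clean regret is $(1+o(1))V_T^0(C_T)$ and its worst-case regret is $(1+o(1))V_T(C_T)$. Lemma~\ref{lem:nk} gives
\[
V_T(C_T)\sim\Lambda_\infty\log T\ \text{ if }C_T=o(\log T),\qquad
V_T(C_T)\sim KC_T\ \text{ if }C_T=\omega(\log T).
\]

\begin{remark}[Scope of the optimality]\label{rem:scope}
Suppose that $C_T$ is of order $\log T$ and the suboptimal arms differ. Theorem~\ref{thm:lb-known} then leaves room for an algorithm that gives up efficiency and does better under attack. Its gain is asymptotically at most $V_T(C)-V_T^0(C)$. By Lemma~\ref{lem:nk}, this is at most $\max_k\Delta_kn_k(C)$, the contribution of a single arm.
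\end{remark}

\subsection{\gc: An Algorithm with a Sharp Gap-Independent Bound}\label{sec:known-ind}

Algorithm~\ref{alg:gc} gives each arm a credit $b_t$ against attacks and a credit $g_t$ against noise.

\begin{algorithm}[t]
\caption{\gc: Greedy with Credit}\label{alg:gc}
\begin{algorithmic}[1]
\Require nondecreasing sequences $b_t\ge0$ and $g_t>0$
\State Pull each arm once
\For{$t=K+1,K+2,\dots$}
\State For each arm $k$, with $n$ observations of sum $\tilde\Sigma_k$, set $U_k(t)\gets(\tilde\Sigma_k+b_t+g_t)/n$
\State Pull an arm with the largest $U_k(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known-ind}
With $b_t=b$ and $g_t=\sqrt{T/(8K)}$, \gc{} satisfies, for every instance and every $C\le b$,
\[
\bar R_T(\nu,C)\le(K-1)b+C+\sqrt{KT/2}+K .
\]
In particular, the choice $b=C$ gives $\bar R_T(\nu,C)\le KC+\sqrt{KT/2}+K$.
\end{theorem}

For $T\ge K$, every algorithm has clean regret $\Omega(\sqrt{KT})$ on some instance \cite[Chapter 15]{lattimore}. Together with Theorem~\ref{thm:lb-minimax} and monotonicity in $C$, this shows that the minimax regret is $\Theta(\min\{T,\sqrt{KT}+KC\})$. When $\sqrt{KT}\ll KC\ll T$, it equals $(1+o(1))KC$.

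\section{Algorithms with Unknown Attack Budget}\label{sec:unknown}

Both algorithms handle an unknown budget through a change of input. For \gc{} we let the attack credit grow with time, so that a suppressed arm is eventually restored. For \lucb{} we use a linear penalty. The proofs are in Appendix~\ref{app:unknown}.

\subsection{\gc{} with Growing Credit: Additive Upper Bounds}\label{sec:unknown-add}

\begin{theorem}\label{thm:unknown-add}
Run \gc{} with $b_t=g_t=\sqrt{tL/K}$. The following bounds hold for every instance, horizon $T$ and budget $C$.
\begin{enumerate}
\item[(i)] If $L=\log(6/\delta)$ with $\delta\in(0,1)$, then under any attack with budget $C$, with probability at least $1-\delta$,
\[
R_T\le\tfrac72\sqrt{KTL}+K+C+\frac{KC^2}{3L}.
\]
\item[(ii)] If $L=1$, then $\bar R_T(\nu,C)\le\frac94\sqrt{KT}+K+C+KC^2/3$, and also
\begin{equation}\label{eq:gamma}
\bar R_T(\nu,C)\le\tfrac94\sqrt{KT}+K+KC+\sum_{j=1}^{K-1}(\mu_j-\mu_{j+1})\min\Big\{T,\frac{KC^2}{j^2}\Big\}.
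\end{equation}
\end{enumerate}
\end{theorem}

The first three terms of \eqref{eq:gamma} are of the order of the known-budget rate. The sum is at most $\Gamma KC^2$. It reflects the fact that hiding the best $j$ arms forces the attacker to split its budget $j$ ways. If the means are evenly spaced, then $\Gamma\le\pi^2/(6(K-1))$, and $KC^2$ improves to $O(C^2)$.

\begin{remark}[Each term of the sum is needed]\label{rem:gamma}
Consider a horizon-free algorithm whose clean regret is at most $a\sqrt{Kt}$ for all $t$ and all instances. Apply Theorem~\ref{thm:lb-threshold} with $v=2u$ at the horizon $t=\min\{T,\lfloor KC^2/(64a^2j^2)\rfloor\}$. Its last factor is at least $1/2$, and pseudo-regret is nondecreasing in time, so $\bar R_T(\nu,C)\ge ut/2-C/4$. On that instance the sum in \eqref{eq:gamma} is at most $2u\min\{T,KC^2/j^2\}$. For every $j$ and $u\le1/2$, the two agree up to a factor depending on $a$ and an additive $O(C+1)$.
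\end{remark}

\begin{remark}[The exact breakdown budget]
Suppose that $T$ is known and clean regret $B$ is acceptable, where $\sqrt{KT}\ll B\ll T$. Theorem~\ref{thm:known-ind} with $b=(B-\sqrt{KT/2}-K)/(K-1)$ gives regret at most $B+C$ for all $C\le b$. By Theorem~\ref{thm:lb-threshold}, for any fixed $\eps>0$ the budget $(1+\eps)B/(K-1)$ forces linear regret. So the largest tolerable attack is $(1+o(1))B/(K-1)$.
\end{remark}

\subsection{\gc{} with Faster Growth: Multiplicative Upper Bounds}\label{sec:unknown-mult}

\begin{theorem}\label{thm:unknown-mult}
Let $\alpha\in[\frac12,1)$. With $b_t=(t/K)^\alpha$ and $g_t=\sqrt{t/K}$, \gc{} satisfies, for all $\nu$, $T$ and $C$,
\[
\bar R_T(\nu,C)\le4K^{1-\alpha}T^\alpha+\min\{T,KC^{1/\alpha}\}\le K^{1-\alpha}T^\alpha\big(4+C^{1/\alpha-1}\big).
\]
\end{theorem}

For each $\alpha$, one horizon-free algorithm thus meets both the additive and the multiplicative exponent bounds of \cite[\S3.2]{wang}. The factor $K^{1-\alpha}$ is optimal. Indeed, suppose that $\bar R_T(\nu,C)\le\gamma T^\alpha(1+C^{1/\alpha-1})$ for all $\nu$, $T$ and $C$. Applying Theorem~\ref{thm:lb-threshold} with $B=\gamma T^\alpha$ and $x=4$, and letting $T\to\infty$, gives $\gamma\ge(K-1)^{1-\alpha}/4$.

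\subsection{\lucb{} with a Linear Penalty: The Exact Logarithmic Bound}\label{sec:unknown-log}

Wang et al.\ \cite{wang} observe that regret cannot be both polylogarithmic in $T$ and polynomial in an unknown $C$. The next theorem, with Theorem~\ref{thm:lb-unknown}, determines what is possible instead.

\begin{theorem}\label{thm:unknown-log}
Let $\beta>0$ and run \lucb{} with $p(c)=\beta c$. For every regular $\nu$ and $\eps>0$ there is a constant $M=M(\nu,\beta,\eps)$ such that, for all $T\ge2$ and $C\ge0$,
\[
\bar R_T(\nu,C)\le(1+\eps)\Lambda_\beta\log T+3e^{\beta C}+M .
\]
\end{theorem}

By Theorem~\ref{thm:lb-unknown}, no algorithm with a guarantee of this form has a smaller coefficient of $\log T$ on even one regular instance.

Since $D_k^\beta\le\beta\Delta_k$, we have $\Lambda_\beta\ge(K-1)/\beta$. So logarithmic regret is incompatible with a subexponential dependence on $C$. On the other hand, a finite $\beta$ can be free. For Bernoulli arms with means in $(0,1)$, differentiating $\mathrm{kl}(\mu_k+r,\mu_1)$ at $r=0$ shows that $\Lambda_\beta=\Lambda_\infty$ once $\beta\ge\log\frac{\mu_1(1-\mu_K)}{\mu_K(1-\mu_1)}$.

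\medskip\noindent\textbf{Concluding remarks}\quad
The lifted divergence $\kappa_k$ gives the exact instance-dependent cost of preparing for an attack, both when the budget is known and when it is unknown and regret is to stay logarithmic. A greedy rule with credit gives the gap-independent rates without logarithmic losses. Two questions remain open: whether inefficient algorithms can exploit the room described in Remark~\ref{rem:scope}, and what the best numerical constants in Theorem~\ref{thm:unknown-add} are.

\appendix

\section{Other Model Details: Properties of the Lift}\label{app:lift}

Let $W(P,P')$ be the minimum of $\E|X-Y|$ over couplings of $X\sim P$ and $Y\sim P'$. Since $\varphi_{\lambda,m}\ge\lambda\varphi_{1,m}$, the maximum in \eqref{eq:dual} equals the supremum over $\lambda<1$. For such $\lambda$, the function $\varphi_{\lambda,m}$ is concave, nonincreasing and Lipschitz on $[0,1]$. Pinsker's inequality and \eqref{eq:dual} give
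\begin{equation}\label{eq:pinsker}
2(m-\mu(P))_+^2\le\Ki(P,m)\le\log\frac1{1-m}.
\end{equation}
Comparing the integrands in \eqref{eq:dual} gives, for $m'<m$,
\begin{equation}\label{eq:cont}
0\le\Ki(P,m)-\Ki(P,m')\le\log\frac{1-m'}{1-m}.
\end{equation}

\begin{lemma}\label{lem:lift}
For all $P$, $r\ge0$ and $m\in(0,1)$,
\[
\Ki(P\up r,m)=\min\{\Ki(P',m):W(P,P')\le r\}.
\]
Each $\kappa_k$ is convex, nonincreasing and uniformly continuous. It is positive on $[0,\Delta_k)$ and zero on $[\Delta_k,\infty)$.
\end{lemma}

\begin{proof}
The lift is feasible, so it suffices to show that no feasible $P'$ has a smaller value. This is clear if $r=0$ or if $P\up r$ is the point mass at $1$. Otherwise, the level $u$ in the definition of the lift lies in $(0,1)$, and $a=q(u)<1$.

Fix $\lambda<1$, write $\varphi=\varphi_{\lambda,m}$, and let $s=(\varphi(a)-\varphi(1))/(1-a)\ge0$. For all $x,y\in[0,1]$,
\[
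\varphi(y)+s|y-x|\ge\min\{\varphi(x),\ \varphi(1)+s(1-x)\}.
\]
For $y\le x$ this follows from monotonicity. For $y\in[x,1]$ the left side is concave in $y$, so it is smallest at an endpoint.

The line $\varphi(1)+s(1-x)$ meets the graph of $\varphi$ at $a$ and at $1$. By concavity, the minimum on the right equals $\varphi(x)$ for $x\le a$ and equals the line for $x\ge a$. Taking expectations under an optimal coupling of $P$ and $P'$,
\[
\E_{P'}\varphi+sr\ge\int_0^u\varphi(q(v))\,dv+(1-u)\varphi(1)+sr=\E_{P\up r}\varphi+sr .
\]
The supremum over $\lambda<1$ proves the first claim.

The first claim shows that $\kappa_k$ is nonincreasing. It also shows that $\kappa_k$ is convex, because $\Ki(\cdot,m)$ and $W(P,\cdot)$ are convex under mixing. A finite convex function is continuous on $(0,\infty)$. Since each $\varphi_{\lambda,\mu_1}$ with $\lambda<1$ is Lipschitz, $\liminf_{r\downarrow0}\kappa_k(r)\ge\kappa_k(0)$, which gives continuity at $0$. Positivity on $[0,\Delta_k)$ follows from \eqref{eq:pinsker}. Jensen's inequality in \eqref{eq:dual} gives $\kappa_k=0$ on $[\Delta_k,\infty)$, so the continuity is uniform.
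\end{proof}

\begin{lemma}\label{lem:nk}
The function $n_k$ is well defined, continuous, nondecreasing and concave. With $y_k=\log T/(2\Delta_k)$,
\begin{equation}\label{eq:nk-bounds}
c+\frac{\Delta_k\log T}{\kappa_k(0)}\le\Delta_kn_k(c)\le c+\sqrt{cy_k}+y_k .
\end{equation}
If $c=o(\log T)$, then $n_k(c)\sim\log T/\kappa_k(0)$. Finally, $V_T(C)\le V_T^0(C)+\max_{k\ge2}\Delta_kn_k(C)$.
\end{lemma}

\begin{proof}
The function $n\kappa_k(c/n)$ is jointly continuous. It vanishes for $n\le c/\Delta_k$ and then increases strictly to infinity in $n$. It is nonincreasing in $c$. So $n_k$ is well defined, continuous and nondecreasing. As the perspective of a convex function, $n\kappa_k(c/n)$ is jointly convex. Its sublevel set $\{(c,n):0<n\le n_k(c)\}$ is therefore convex, and $n_k$ is concave.

On $[0,\Delta_k]$, convexity and \eqref{eq:pinsker} give $2(\Delta_k-r)^2\le\kappa_k(r)\le\kappa_k(0)(1-r/\Delta_k)$. Substituting the upper estimate into \eqref{eq:nk} gives the left inequality in \eqref{eq:nk-bounds}. The lower estimate shows that $z=\Delta_kn_k(c)$ satisfies $z\le c+\sqrt{zy_k}$. Hence $\sqrt z\le\sqrt c+\sqrt{y_k}$, and the right inequality follows.

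If $c=o(\log T)$, then $c/n_k(c)\to0$ by \eqref{eq:nk-bounds}, and we use the continuity of $\kappa_k$. The last claim is trivial for $C=0$. For $C>0$, concavity and positivity give $n_k(C+c_k)\le(1+c_k/C)n_k(C)$, and we sum over $k$.
\end{proof}

\section{Proofs for Lower Bounds}\label{app:lower}

All proofs use an \emph{imitation attack}. It is specified by a target instance and, for each arm, a coupling of the true and target distributions. The attacker replaces each raw reward by a draw from the conditional law of the target given that reward. The first time a replacement would exceed the budget, the attacker \emph{aborts} and makes no further change. The budget is thus respected on every path.

We may draw the pairs of raw reward and replacement in advance, independently for each arm and pull. Until an abort, the attacked run coincides with the clean run on the target instance that uses the replacements as rewards and the same internal randomness.

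\begin{proof}[Proof of Theorem~\ref{thm:lb-minimax}]
Let $R=\sup_\nu\bar R_T(\nu,C)$ and $\eps=\sqrt{KC/T}$. We may assume $0<\eps\le1/6$ and $R\le KC$. All rewards in this proof are deterministic. Put $y=1/(2K)$ and $d=\frac12+\eps-y$. The target instance is $(\frac12,y,\dots,y)$, and $N_k'$ denotes the counts in its clean run.

First fix $k\ge2$, raise arm $k$ of the target to $\frac12+\eps$, and imitate the target at cost $d$ per pull of $k$. On the event $\{N_k'\le C/d\}$ there is no abort. Since $C/d\le4C\le T/2$, the regret on this event is at least $\eps T/2$. Therefore
\[
\Pb(N_k'\le C/d)\le\frac{2R}{\eps T}\le2\eps .
\]

Now let the true instance be $(\frac12,0,\dots,0)$, and imitate the target at cost $y$ per suboptimal pull. An abort requires more than $C/y=2KC$ such pulls. So the number of suboptimal pulls is at least
\[
\min\Big\{\sum_{k\ge2}N_k',\ 2KC\Big\}\ge\frac Cd\,\#\{k\ge2:N_k'>C/d\},
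\]
where we used $(K-1)/d\le2K$. Since $2d\le\frac{K-1}K(1+4\eps)$, taking expectations gives
\[
R\ge\frac{(K-1)C(1-2\eps)}{2d}\ge KC\,\frac{1-2\eps}{1+4\eps}\ge KC(1-6\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-threshold}]
Take the deterministic target $(u,0,\dots,0)$. Its zero arms receive at most $B/u$ pulls in expectation. So some $j$ of them have a total count $N$ with $\E N\le jB/(u(K-1))$. Raise these arms to $v$ and imitate the target. By Markov's inequality, $vN\le C$ with probability at least $1-vjB/(u(K-1)C)$. On this event there is no abort, and at least $T-C/v$ rounds each have regret at least $v-u$. For the last statement take $j=1$, $v=1$ and $u=x^{-1/2}$.
\end{proof}

The next lemma explains misleading data partly by chance and partly by an attack.

\begin{lemma}\label{lem:change}
Let $\nu$ be regular, $k\ge2$, $0\le\rho<1-\mu_k$ and $P=\nu_k\up\rho$. Let $Q$ satisfy $\mu(Q)>\mu_1$, and assume that either $\KL(P\|Q)<J<\infty$, or $Q=P$ and $J=0$. Let $\nu^Q$ be $\nu$ with $\nu_k$ replaced by $Q$. Suppose that $s_T\to\infty$, $s_T=o(T)$, and $\rho s_T\le(1-\eta)C_T$ for a fixed $\eta>0$ and all large $T$. Then $\nu^Q$ is regular, and in the clean run on $\nu$,
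\[
\Pb(N_k<s_T)\le O\big(e^{Js_T}\bar R_T(\nu^Q,C_T)/T\big)+o(1).
\]
The same holds along any subsequence of horizons.
\end{lemma}

\begin{proof}
Since $\mu(P)<1$ and $P\ll Q$, we have $\mu(Q)<1$. So $\nu^Q$ is regular.

Let $n=\lceil s_T\rceil$ and $E=\{N_k<s_T\}$. This event depends on arm $k$ only through its first $n$ observations. Consider the imitation attack with budget $C_T$ that turns $P$ into $\nu_k$ by the lift coupling and leaves the other arms alone. Fix a version of its conditional law on all of $[0,1]$. Let $\Pb_P$ and $\Pb_Q$ describe the runs under this same attack when arm $k$ has raw law $P$ and $Q$, respectively.

Under $\Pb_P$, the first $n$ replacements cost nothing if $\rho=0$. If $\rho>0$, they cost at most $C_T$ with probability tending to $1$, by the law of large numbers. Hence $\Pb(E)\le\Pb_P(E)+o(1)$.

Changing the law of the first $n$ raw rewards $X_1,\dots,X_n$ of arm $k$ gives
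\[
\Pb_P(E)\le e^{Jn}\,\Pb_Q(E)+\Pb_P\Big(\sum_{i\le n}\log\frac{dP}{dQ}(X_i)>Jn\Big).
\]
The last term is zero if $Q=P$, and otherwise tends to zero by the law of large numbers. Finally, $\bar R_T(\nu^Q,C_T)\ge(\mu(Q)-\mu_1)(T-n)\,\Pb_Q(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-known}]
For each limit statement it suffices to show that every subsequence of horizons has a further subsequence along which the statement holds. We pass to subsequences freely.

\smallskip\noindent\textbf{Step 1: clean runs.}
We show that for every regular $\nu$, $k\ge2$ and small $\eps>0$, the clean run satisfies
\begin{equation}\label{eq:in-prob}
\Pb\big(N_k<(1-\eps)n_k(C_T)\big)\to0 .
\end{equation}
This implies the first claim of the theorem.

Put $h=n_k(C_T)$, which is of order $C_T+\log T$ by \eqref{eq:nk-bounds}. Assume $C_T/h\to r\in[0,\Delta_k]$. Then $\log T/h\to\kappa_k(r)$. We apply Lemma~\ref{lem:change} with $s_T=(1-\eps)h$ and $\rho=(1+\eps)r$. Since $\mu_1<1$, we have $\rho<1-\mu_k$ for small $\eps$. Also $\rho s_T\le(1-\eps^2/2)C_T$ for large $T$.

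If $r=\Delta_k$, then $\mu(P)>\mu_1$, and we take $Q=P$ and $J=0$. Consistency gives $\bar R_T(\nu^Q,C_T)=o(T)$, which proves \eqref{eq:in-prob}.

If $r<\Delta_k$, then $\kappa_k(r)>0$, so $h$ and $C_T$ are $O(\log T)$. Take $J=(1+\eps)\kappa_k(r)>\kappa_k(\rho)$. A suitable $Q$ exists by the definition of $\Ki$. Now $Js_T=(1-\eps^2+o(1))\log T$, while $\bar R_T(\nu^Q,C_T)=O(T^a)$ for every $a>0$. This again proves \eqref{eq:in-prob}.

\smallskip\noindent\textbf{Step 2: the target instance.}
If $C_T=o(\log T)$, then $V_T(C_T)\sim V_T^0(C_T)$ by Lemma~\ref{lem:nk}, and we are done. From now on, case (b) means $C_T/\log T\to\infty$.

Fix a small $\eps>0$. In case (a), let $(c_k)$ be $1-\eps$ times a maximizer in the definition of $V_T(C_T)$. In cases (b) and (c), let $c_k=C_T/(K-1)$. Put
\[
h_k=n_k(C_T+c_k),\qquad H=\sum_{k\ge2}\Delta_kh_k .
\]
Then $H\ge(1-\eps)V_T(C_T)$ for large $T$. This follows from concavity in cases (a) and (c), and from \eqref{eq:nk-bounds} in case (b).

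Assume $c_k/h_k\to\rho_k$ and $C_T/h_k\to r_k$. We have $\rho_k\le r_k$ and $\rho_k+r_k\le\Delta_k$, so $\rho_k\le\Delta_k/2$. The instance $\nu'$ with $\nu_1'=\nu_1$ and $\nu_k'=\nu_k\up{\rho_k}$ is therefore regular. We mark its quantities by primes. In particular, $\kappa_k'(r)=\kappa_k(\rho_k+r)$.

We claim that $n_k'(C_T)/h_k\to1$. For fixed $\theta>0$, evaluate the two sides of \eqref{eq:nk} for $\nu'$ at $n=\theta h_k$, and divide by $h_k$. They become
\[
\theta\,\kappa_k\Big(\rho_k+\frac{C_T}{\theta h_k}\Big)\to\theta\,\kappa_k(\rho_k+r_k/\theta)
\qquad\text{and}\qquad
\frac{\log T}{h_k}\to\kappa_k(\rho_k+r_k).
\]
If $\rho_k+r_k<\Delta_k$, the second limit is positive. The first is then strictly larger for $\theta>1$ and strictly smaller for $\theta<1$. If $\rho_k+r_k=\Delta_k$, then $r_k>0$ and the second limit is zero. For $\theta>1$ the first limit is positive. For $\theta<1$ the first expression is exactly zero for large $T$, whereas $\log T>0$. This proves the claim in both cases.

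By \eqref{eq:in-prob}, the counts of the clean run on $\nu'$ now satisfy $N_k'\ge(1-o_P(1))h_k$, where $o_P(1)$ denotes convergence to zero in probability. On the true instance $\nu$, imitate $\nu'$ with the lift couplings. If there is no abort, then $\sum_k\Delta_kN_k=\sum_k\Delta_kN_k'\ge(1-o_P(1))H$.

\smallskip\noindent\textbf{Step 3: aborts in case (a).}
Efficiency gives $\E\sum_{k\ge2}\Delta_k'N_k'\le(1+o(1))\sum_{k\ge2}\Delta_k'h_k$. Step 2 gives $\E(h_k-N_k')_+=o(h_k)$. All the $h_k$ are of order $C_T+\log T$, so $\E(N_k'-h_k)_+=o(h_k)$ as well. Thus $N_k'/h_k\to1$ in probability.

The first $N_k'$ replacements on arm $k$ cost nothing if $\rho_k=0$. Otherwise they cost $(1+o_P(1))c_k$, by the strong law of large numbers. Since $\sum_kc_k\le(1-\eps)C_T$, the probability of an abort tends to zero.

\smallskip\noindent\textbf{Step 4: aborts in cases (b) and (c).}
Here $\rho_k=\vartheta\Delta_k$ for a common $\vartheta$. In case (c) this holds by symmetry, and in case (b) \eqref{eq:nk-bounds} gives $\vartheta=1/K$. If $\vartheta=0$, there is no abort. Otherwise $C_T=\sum_kc_k\sim\vartheta H\to\infty$.

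By the strong law, there is an almost surely finite variable $A\ge0$, whose law does not depend on $T$, such that for all $k$ and $n$ the first $n$ replacements on arm $k$ cost at most $(1+\eps)\vartheta\Delta_kn+A$. An abort therefore implies
\[
C_T<(1+\eps)\vartheta\sum_k\Delta_kN_k+KA,
\]
and hence $\sum_k\Delta_kN_k\ge(1-o_P(1))H/(1+\eps)$.

\smallskip
In every case, $\bar R_T(\nu,C_T)\ge(1-o(1))\frac{1-\eps}{1+\eps}V_T(C_T)$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-unknown}]
Fix $k\ge2$ and $\eps\in(0,1)$. Write $D=D_k^\beta=\kappa_k(\rho)+\beta\rho$, where $\rho\in[0,\Delta_k]$ is a minimizer. Apply Lemma~\ref{lem:change} with
\[
s_T=(1-\eps)\frac{\log T}D,\qquad C_T=(1+\eps/2)\rho s_T,\qquad J=\kappa_k(\rho)+\frac{\eps D}2 .
\]
A suitable $Q$ exists because $J>\kappa_k(\rho)$. Since $\beta\rho\le D$,
\[
Js_T+\beta C_T\le(1+\eps)Ds_T=(1-\eps^2)\log T .
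\]
Hence $\Pb(N_k<s_T)\le O(T^{a-\eps^2})+o(1)$ for every $a>0$, and this probability tends to zero. So $\liminf_T\E N_k/\log T\ge(1-\eps)/D$. Let $\eps\to0$, multiply by $\Delta_k$ and sum over $k$.
\end{proof}

\section{Proofs for Upper Bounds with Known Attack}\label{app:known}

List the raw rewards of arm $k$ in the order in which they are pulled, and extend the list by independent draws. This gives an i.i.d.\ sequence $X_k^{(1)},X_k^{(2)},\dots$ with law $\nu_k$. Let $\hat P_{k,n}$ be the empirical law of its first $n$ terms, and put
\[
S_k(n)=\sum_{i\le n}(X_k^{(i)}-\mu_k),\qquad w_{k,n}=W(\hat P_{k,n},\nu_k).
\]
We use two standard facts. By Hoeffding's lemma, $\exp(\pm8zS_k(n)-8z^2n)$ is a supermartingale. So Ville's inequality gives, for either sign and all $g,z>0$,
\begin{equation}\label{eq:line}
\Pb(\exists n:\ \pm S_k(n)\ge g+zn)\le e^{-8gz}.
\end{equation}
Next, $W$ is the $L^1$ distance between distribution functions. So the Dvoretzky--Kiefer--Wolfowitz inequality gives $\Pb(w_{k,n}>w)\le2e^{-2nw^2}$. For $w>0$, let $Y_k(w)$ be the last $n$ with $w_{k,n}>w$, or $0$ if there is none. Then $\E Y_k(w)\le\sum_n2ne^{-2nw^2}<\infty$.

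\subsection{Analysis of \lucb}

Call a round $t>K$ \emph{good} if $U_1(t)\ge\mu_1$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
Let $\nu$ be regular and let the attack have budget $C$. The expected number of bad rounds up to $T$ is at most $2e^{p(C)}$. If arm $k\ge2$ is pulled in a good round $t\le T$ after $n$ earlier pulls, then
\begin{equation}\label{eq:good}
\inf_{c\ge0}\Big\{n\kappa_k\Big(\frac{c+C_k}n+w_{k,n}\Big)+p(c)\Big\}\le G_k(t,\mu_1)\le f_T+\log(n+1).
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
M_n(\lambda)=\prod_{i\le n}\Big(1-\lambda+\lambda\frac{1-X_1^{(i)}}{1-\mu_1}\Big),\qquad\bar M_n=\int_0^1M_n(\lambda)\,d\lambda .
\]
Then $\bar M_n$ is a nonnegative martingale with mean $1$. The product $M_n(\lambda)$ is a nonnegative combination of the terms $\lambda^j(1-\lambda)^{n-j}$, and
\[
\lambda^j(1-\lambda)^{n-j}\le\binom nj^{-1}=(n+1)\int_0^1s^j(1-s)^{n-j}\,ds .
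\]
By \eqref{eq:dual}, it follows that $n\Ki(\hat P_{1,n},\mu_1)\le\log(n+1)+\log\bar M_n$.

Pairing each observation with its raw reward shows that $W(\tilde P_k,\hat P_{k,n})\le C_k/n$. Taking $c=C$ and using Lemma~\ref{lem:lift}, we get $G_1(t,\mu_1)\le n\Ki(\hat P_{1,n},\mu_1)+p(C)$, where $n$ is the current count of arm $1$. So a bad round $t$ forces $\sup_n\bar M_n>e^{f_t-p(C)}$. By Ville's inequality, this has probability at most $e^{p(C)}/(t\log^2(et))$. These probabilities sum to at most $2e^{p(C)}$.

In a good round the pulled arm has $U_k(t)\ge\mu_1$. By \eqref{eq:cont}, $G_k(t,\cdot)$ is nondecreasing and continuous, which gives the right inequality in \eqref{eq:good}. The left inequality follows from Lemma~\ref{lem:lift}, because $W(\tilde P_k\up{c/n},\nu_k)\le(c+C_k)/n+w_{k,n}$.
\end{proof}

Different good pulls of an arm have different values of $n\ge1$. So an upper bound on $n$ also bounds the number of good pulls of that arm.

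\begin{proof}[Proof of Theorem~\ref{thm:known-dep}]
The initial and bad rounds contribute at most $K+2$ to the expected regret. Consider a good pull of arm $k\ge2$ after $n$ earlier pulls. Put $c=C+C_k$ and $r=c/n$. With the penalty $p_C$, inequality \eqref{eq:good} gives
\begin{equation}\label{eq:good-known}
n\kappa_k(r+w_{k,n})\le\log T+2\log(1+\log T)+\log(n+1).
\end{equation}
Define $\eta>0$ by $2\eta=\frac\eps{1+\eps}\kappa_k\big(\frac{\Delta_k}{1+\eps}\big)$. By uniform continuity, choose $w>0$ with $\kappa_k(x+w)\ge\kappa_k(x)-\eta$ for all $x\ge0$. Both constants depend only on $\nu$, $k$ and $\eps$.

Suppose that $n>(1+\eps)n_k(c)$ and $n>Y_k(w)$. Then $r<\Delta_k/(1+\eps)$, and
\[
\log T=n_k(c)\,\kappa_k\big(c/n_k(c)\big)\le\frac{n\kappa_k(r)}{1+\eps}.
\]
Hence $n\kappa_k(r)-\log T\ge2\eta n$ and $\log T\le n\kappa_k(0)$. Substituting into \eqref{eq:good-known},
\[
\eta n\le2\log(1+n\kappa_k(0))+\log(n+1).
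\]
This forces $n\le n_0$ for some $n_0=n_0(\nu,\eps)$. So on every path, arm $k$ has at most
\[
(1+\eps)\,n_k(C+C_k)+Y_k(w)+n_0
\]
good pulls. Almost surely $\sum_{k\ge2}\Delta_kn_k(C+C_k)\le V_T(C)$, and in a clean run this sum equals $V_T^0(C)$. Taking expectations proves the first two bounds.

For the explicit bound, let $F=4\log T$, so that $f_T+\log(n+1)\le F$. The mean of $\tilde P_k\up{C/n}$ is at most $\mu_k+(S_k(n)+c)/n$. So \eqref{eq:pinsker} and the right inequality in \eqref{eq:good} give
\[
n\Delta_k\le c+S_k(n)+\sqrt{nF/2}.
\]
Let $A_k=\sup_{i\ge0}(S_k(i)-i\Delta_k/4)$. By \eqref{eq:line}, $\E A_k\le1/(2\Delta_k)$. Using $\sqrt{nF/2}\le n\Delta_k/4+F/(2\Delta_k)$, we obtain
\[
n\Delta_k\le2(C+C_k)+2A_k+F/\Delta_k .
\]
Sum over $k\ge2$ and take expectations.
\end{proof}

\subsection{Analysis of \gc}

Define
\[
Z_{k,t}=\sup_{n\ge1}\frac{(-S_k(n)-g_t)_+}n,\qquad
\Phi_T=\sum_{t\le T:\,I_t\ne1}(\mu_1-X_{I_t,t}).
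\]
The arm is chosen before its reward is drawn, so $\E\Phi_T=\E\sum_k\Delta_kN_k$. The variable $Z_{k,t}$ is nonincreasing in $t$, and \eqref{eq:line} gives
\begin{equation}\label{eq:Z}
\Pb(Z_{k,t}>z)\le e^{-8g_tz}.
\end{equation}
By the definition of the index, for $K<t\le T$,
\begin{equation}\label{eq:protected}
C_k\le b_t\quad\Longrightarrow\quad U_k(t)\ge\mu_k-Z_{k,t}.
\end{equation}

\begin{lemma}\label{lem:path}
Fix a path with total attack at most $C$, and numbers $\ell_1\ge\dots\ge\ell_T\ge0$. Suppose that in each round $K<t\le T$, either $U_{I_t}(t)\ge\mu_1-\ell_t$ or $\ell_t\ge\Delta_{I_t}+Z_{I_t,t}$. Then
\[
\Phi_T\le(K-1)(b_T+g_T+1)+C+\sum_{t\le T}\ell_t .
\]
The hypothesis holds for $\ell_t=Z_{1,t}+(1-b_t/C)_+$, where the second term is read as $0$ if $C=0$.
\end{lemma}

\begin{proof}
Fix $k\ge2$. If $N_k\le1$, arm $k$ contributes at most $1$ to $\Phi_T$. Otherwise, let $\tau>K$ be its last round and put $n=N_k-1$. Under the first alternative, the definition of $U_k(\tau)$ gives
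\[
\sum_{i\le n}(\mu_1-X_k^{(i)})\le n\ell_\tau+C_k+b_T+g_T .
\]
Under the second alternative, the left side equals $n\Delta_k-S_k(n)\le n\ell_\tau+g_T$, so the same bound holds. The last pull adds at most $1$. Since $\ell_t$ is nonincreasing, $n\ell_\tau\le\sum_{t\le T:I_t=k}\ell_t$. Summing over $k\ge2$ proves the first claim.

For the second claim, it suffices to show $U_1(t)\ge\mu_1-\ell_t$. If $b_t\ge C$, this is \eqref{eq:protected}. Otherwise let $\theta=b_t/C<1$, and let $n$ be the current count of arm $1$. Observations are nonnegative, so
\[
U_1(t)\ge\theta\,\frac{\tilde\Sigma_1+C+g_t}n\ge\theta(\mu_1-Z_{1,t})\ge\mu_1-Z_{1,t}-(1-\theta).\qedhere
\]
\end{proof}

Taking expectations in Lemma~\ref{lem:path} and using \eqref{eq:Z}, we obtain, for any inputs,
\begin{equation}\label{eq:master}
\bar R_T(\nu,C)\le(K-1)(b_T+g_T+1)+C+\sum_{t\le T}\frac1{8g_t}+\sum_{t\le T}\Big(1-\frac{b_t}C\Big)_+ .
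\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:known-ind}]
The last sum in \eqref{eq:master} vanishes. For $g=\sqrt{T/(8K)}$ we have $Kg+T/(8g)=\sqrt{KT/2}$.
\end{proof}

\section{Proofs for Upper Bounds with Unknown Attack}\label{app:unknown}

We use two integral comparisons, valid for $\tau>0$ and $\alpha>0$:
\begin{equation}\label{eq:sums}
\sum_{1\le t\le\tau}t^{-1/2}\le2\sqrt\tau,\qquad
\sum_{t\ge1}\big(1-(t/\tau)^\alpha\big)_+\le\frac{\alpha\tau}{1+\alpha}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:unknown-add}]
Put $\omega_t=1/(8g_t)$ and $\omega=\sum_{t\le T}\omega_t$. By \eqref{eq:sums},
\[
\omega\le\tfrac14\sqrt{KT/L},\qquad\sum_t(1-b_t/C)_+\le\frac{KC^2}{3L}.
\]
For $L=1$, substituting into \eqref{eq:master} proves the first bound in (ii).

\smallskip\noindent\textbf{The high-probability bound.}
By \eqref{eq:Z}, $\E\exp(Z_{1,t}/(2\omega_t))\le2$. Convexity, with the weights $\omega_t/\omega$, gives $\E\exp(\sum_tZ_{1,t}/(2\omega))\le2$. By Markov's inequality, with probability at least $1-\delta/3$,
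\[
\sum_{t\le T}Z_{1,t}\le2\omega L\le\tfrac12\sqrt{KTL}.
\]
On this event, Lemma~\ref{lem:path} gives $\Phi_T\le\frac52\sqrt{KTL}+K+C+KC^2/(3L)$. Now decompose
\[
R_T=\Big(\max_k\sum_{t\le T}X_{k,t}-T\mu_1\Big)+\sum_{t\le T:\,I_t=1}(\mu_1-X_{1,t})+\Phi_T .
\]
Each of the first two terms is at most $\sqrt{T\log(3K/\delta)/2}$ with probability at least $1-\delta/3$. For the first, use Hoeffding's inequality and a union bound over arms. For the second, use the Azuma--Hoeffding inequality. Since $L\ge1$, we have $\log(3K/\delta)=L+\log(K/2)\le KL/2$. So each term is at most $\frac12\sqrt{KTL}$, which proves (i).

\smallskip\noindent\textbf{The bound \eqref{eq:gamma}.}
Let $L=1$ and define
\[
j_t=1+\#\{1\le j<K:\ jb_t<C\},\qquad\ell_t=\Delta_{j_t}+\max_{k\le j_t}Z_{k,t}.
\]
Both sequences are nonincreasing, and $j_t$ is deterministic. If $j_t<K$, then $j_tb_t\ge C$, so some arm $k\le j_t$ has $C_k\le b_t$. By \eqref{eq:protected}, the first alternative of Lemma~\ref{lem:path} holds. If $j_t=K$, the second alternative holds.

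The condition $jb_t<C$ is equivalent to $t<KC^2/j^2$. Since $\Delta_{j_t}=\sum_{j<j_t}(\mu_j-\mu_{j+1})$,
\[
\sum_{t\le T}\Delta_{j_t}\le\sum_{j<K}(\mu_j-\mu_{j+1})\min\{T,KC^2/j^2\}.
\]
Integrating the union bound of \eqref{eq:Z} gives
\[
\E\max_{k\le j_t}Z_{k,t}\le\omega_t(1+\log j_t)\le\omega_t\Big(1+\sum_{j<j_t}\frac1j\Big).
\]
By \eqref{eq:sums}, $\sum_{t<KC^2/j^2}\omega_t\le KC/(4j)$. Therefore
\[
\sum_{t\le T}\E\max_{k\le j_t}Z_{k,t}\le\tfrac14\sqrt{KT}+\frac{\pi^2}{24}KC .
\]
Apply Lemma~\ref{lem:path}, take expectations, and use $C+\pi^2KC/24\le KC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown-mult}]
Let $A=K^{1-\alpha}T^\alpha$ and $\tau=KC^{1/\alpha}$. If $T<K$, the regret is at most $T\le A$. Assume $T\ge K$. Each of $Kb_T$, $Kg_T$ and $K$ is then at most $A$, and $\sum_t1/(8g_t)\le A/4$. Also $C\le1+C^{1/\alpha}\le(A+\tau)/2$. By \eqref{eq:sums}, the last sum in \eqref{eq:master} is at most $\tau/2$. So the regret is at most $4A+\tau$. It is also at most $T$, which gives the first inequality. The second follows from $\min\{T,\tau\}\le T^\alpha\tau^{1-\alpha}=AC^{1/\alpha-1}$.
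\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown-log}]
By Lemma~\ref{lem:good}, the initial and bad rounds contribute at most $K+2e^{\beta C}$. Consider a good pull of arm $k\ge2$ after $n$ earlier pulls, and write $D=D_k^\beta$. Since $\kappa_k(r)\ge D-\beta r$ for all $r\ge0$, inequality \eqref{eq:good} gives
\[
nD-\beta nw_{k,n}\le\log T+\beta C+2\log(1+\log T)+\log(n+1).
\]
Let $2\eta=\eps D/(1+\eps)$. If $n>(1+\eps)(\log T+\beta C)/D$ and $n>Y_k(\eta/\beta)$, it follows that
\[
\eta n\le2\log(1+nD)+\log(n+1).
\]
This forces $n\le n_0$ for some $n_0=n_0(\nu,\beta,\eps)$. So arm $k$ has at most $(1+\eps)(\log T+\beta C)/D+Y_k(\eta/\beta)+n_0$ good pulls. Summing over arms,
\[
\bar R_T(\nu,C)\le(1+\eps)\Lambda_\beta(\log T+\beta C)+2e^{\beta C}+M'
\]
for some $M'=M'(\nu,\beta,\eps)$. The function $(1+\eps)\Lambda_\beta x-e^x$ is bounded above on $x\ge0$. Applying this at $x=\beta C$ completes the proof.
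\end{proof}

\end{document}
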